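\documentclass[12pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,textcomp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rinf}{\RR\cup\{+\infty\}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\cpl}{\text{\textcent}}
\newcommand{\nor}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Convex Factorization at the Cost of Evaluation:\\
Conic Variational Formulations for\\ Lower Semicontinuous Semialgebraic Functions}
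\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De Lara discovered that the $\ell_0$ pseudonorm agrees, on a unit sphere, with a convex lower semicontinuous (lsc) function. We determine which functions have such a convex factorization by a second-order cone program, and at what cost. There are three results. First, every lsc function on $\RR^d$ that can be evaluated with $s$ real operations, sign tests included, agrees on the Euclidean sphere with a convex lsc function given by a second-order cone program of size $O(d^3s)$. A version holds for every source norm. Second, such a formula exists exactly for the lsc semialgebraic functions. When the values are integers with polynomially many bits, its least size is polynomially equivalent to the cost of evaluating the function with conic feasibility tests allowed. Third, we obtain formulas of polynomial size for the rank and for all efficiently computable nondecreasing functions of the support. For these, the convex function produced by the Capra conjugacy may require exponential size, or have no such formula at all.
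\end{abstract}

\section{Introduction}

Sparse optimization deals with functions that count: the nonzero entries of a vector (the $\ell_0$ pseudonorm), the active groups of variables, the nonzero singular values of a matrix. Such functions are easy to evaluate, but they are discontinuous and their convex envelopes are trivial. The usual remedy is to replace them by a norm. Examples are the $k$-support norm \cite{AFS} and the norms built from submodular functions \cite{Bach}.

Chancelier and De Lara took another route, based on the Capra (constant along primal rays) conjugacy \cite{CDLcapra}. They proved in \cite{CDL} that, for a class of source norms, $\ell_0$ is a convex lower semicontinuous (lsc) function of the normalized vector. From this \emph{convex factorization} they derived an exact variational formula with $d$ latent vectors. The approach was carried over to the rank in \cite{BCDP}, and to nondecreasing functions of the support in \cite{CDLsupport}. The formulas of \cite{CDLsupport} have $2^d$ latent vectors, which, as the authors note, prevents their direct use. For rotund balls, the mere existence of a convex factor is a weak requirement: see \cite{TS} on convex extensions, and \cite[Corollary~2.5]{CDLR} for indicator functions of cones. What matters for optimization, for instance for the cutting plane method of \cite{RCDL}, is to have a factor with a small description.

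In this paper, we show that a small convex factor exists as soon as the function is lsc and cheap to evaluate. Whereas the above formulas rest on the structure of supports or of singular values, we start from an arbitrary algorithm. If it has size $s$, we obtain a convex lsc factor given by a conic formula of size $O(d^3s)$ (Theorem~\ref{th:main}). Conversely, we characterize the functions that have a conic formula on the Euclidean sphere and, for counting functions, we identify its least size up to polynomial factors (Theorem~\ref{th:converse}). Whereas the above papers use the largest convex factor, we prove that this one has to be given up (Proposition~\ref{pr:canonical}).

The closest earlier result is Boolean. Valiant \cite{Valiant} turned Boolean circuits into small linear programs that are exact at the vertices of the cube; see also \cite{ABTW}. Tarasov and Vyalyi \cite{TV} reduced the comparison of arithmetic circuits, without variables or branching, to semidefinite feasibility. Scheiderer gave second-order cone representations, without size bounds, for closed convex semialgebraic sets in the plane \cite{Splane} and for compact ones with Nash-smooth, positively curved boundary \cite{Ssmooth}. He also showed that general convex semialgebraic sets have no semidefinite representation \cite{Sshadows}. The obstacle specific to our problem is that closed constraints cannot reproduce a sign test at zero, and that counting functions are decided precisely by such tests. We remove it in Theorem~\ref{th:safe}, which can be read as a size-preserving form of the finiteness theorem of real algebraic geometry \cite[Theorem~2.7.2]{BCR}. Like that theorem, it rests on a {\L}ojasiewicz inequality. We also borrow from algebraic complexity the use of rapidly decreasing sequences and of $d+1$ generic copies of a computation \cite{Koiran}.

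We proceed in two stages. In Sect.~\ref{sec:safe}, we define conic formulas and programs, and we show how to evaluate a semicontinuous function without relying on a test at zero. In Sect.~\ref{sec:factorization}, we translate this evaluation into conic constraints, prove the factorization theorem and its converse, and apply them to sparsity. Appendix~\ref{app:programs} contains reductions between programs, Appendix~\ref{app:semialgebraic} the material on semialgebraic sets, and Appendix~\ref{app:effective} a polynomial time construction of the formulas.

\section{Safe evaluation of semicontinuous functions}
\label{sec:safe}

In \S\ref{sec:background}, we recall the Capra conjugacy and define the two measures of size that we compare. In \S\ref{sec:elementary}, we pass to programs with a single discontinuous operation. In \S\ref{sec:safeproof}, we show that its discontinuity can be avoided.

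\subsection{Background on the Capra conjugacy, conic formulas and programs}
\label{sec:background}

We write $\ic{j,k}=\{j,\ldots,k\}$ and $a_+=\max(a,0)$. The constants in $O(\cdot)$ are absolute. We fix a \emph{source norm} $\tn{\cdot}$ on $\RR^d$, with unit ball $\Ball$ and unit sphere $\Sph$. The ball is \emph{rotund} if every point of $\Sph$ is extreme in $\Ball$, as for the $\ell_p$-norms with $1<p<\infty$. The normalization mapping and the Capra coupling are
\[
\nor(x)=x/\tn{x}\ \ (x\neq0),\qquad \nor(0)=0,\qquad \cpl(x,y)=\langle \nor(x),y\rangle .
\]
Let $f:\RR^d\to\Rinf$ be proper, lsc and \emph{constant along rays}: $f(\lambda x)=f(x)$ for $\lambda>0$. Then $f(0)=\min f$. The Capra conjugate is $f^{\cpl}(y)=\sup_x(\cpl(x,y)-f(x))$. Its Fenchel conjugate $\mathcal{L}_f=(f^{\cpl})^\star$ is the largest convex lsc function below $f$ on $\Sph\cup\{0\}$. We call it the \emph{canonical factor}; it is the one used in \cite{CDL}.

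Let $\LL=\{u\in\RR^3\mid u_1\geq\sqrt{u_2^2+u_3^2}\}$. A \emph{Lorentz constraint} requires an affine expression to belong to $\LL$. Linear inequalities, and conditions $p^2\leq qr$ with $q,r\geq0$, are of this kind. A \emph{source norm constraint} reads $\tn{u}\leq\rho$, with $u$ and $\rho$ affine expressions.

\begin{definition}
A \emph{conic formula} for $F:\RR^d\to\Rinf$ is a finite system of Lorentz and source norm constraints in variables $(x,v,z)$ such that
\[
F(x)\leq v\iff \text{the system holds for some } z\in[-1,1]^k .
\]
Its \emph{size} is the total number of variables, constraints and nonzero coefficients. It is \emph{pure} if it has Lorentz constraints only.
\end{definition}

As the latent vector $z$ ranges over a compact set, $F$ is convex and lsc. Any other bounds on $z$ can be reduced to $[-1,1]$ by scaling. A pure formula expresses $F(x)$ as the value of a second-order cone program.

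\begin{definition}\label{de:program}
A \emph{program} is a finite sequence of instructions, each producing a real value from earlier ones. The instructions are the following.
\begin{itemize}
\item At cost $1$: the inputs $x_1,\ldots,x_d$ (always present), real constants, $+$, $-$, $\times$, division (with $a/0=0$), and $\sign$.
\item At cost $n^5$: the $k$-th smallest distinct real zero of $a_0+\cdots+a_nX^n$, with value $0$ if there is none or if the polynomial is null.
\item The \emph{conic test}, equal to $1$ if $Wz\in\LL^k$ for some $z\in Z=\{1\}\times[-1,1]^n$, and to $0$ otherwise. Some listed entries of the matrix $W$ are earlier values, and the others are null. The cost is $k+n$ plus the number of listed entries.
\end{itemize}
The \emph{size} is the total cost. The program \emph{computes} $f:\RR^d\to\Rinf$ if one instruction equals $1$ where $f$ is finite and $0$ elsewhere, and another equals $f$ where $f$ is finite.
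\end{definition}

Instructions of the first kind suffice to simulate, with polynomial overhead, any algorithm in the Blum--Shub--Smale model \cite{BCSS}. The other two kinds serve for the converse results.

\subsection{Elementary programs and safe instructions}
\label{sec:elementary}

We introduce two operations. The first one is continuous. Let $\mathbf{e}=(1,0,0,\ldots,1,0,0)\in\LL^k$ and $Y=\{y\in\LL^k\mid\langle\mathbf{e},y\rangle=1\}$, and index the columns of $W$ by $\ic{0,n}$. The \emph{margin} is $\mar(W)=\max_{z\in Z}\min_{y\in Y}\langle y,Wz\rangle$. By self-duality of $\LL$ and the minimax theorem,
\begin{equation}\label{eq:margin}
\mar(W)=\max\{\delta\mid\exists z\in Z,\ Wz-\delta\mathbf{e}\in\LL^k\}
=\min_{y\in Y}\Big((W^\top y)_0+\sum_{j=1}^n|(W^\top y)_j|\Big).
\end{equation}
The conic test succeeds if and only if $\mar(W)\geq0$. The choice $Wz=(az_1,0,0)$ gives $|a|$, hence also $\max$ and $\min$.

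The second operation carries all the discontinuities. We call $b\in\RR^{n+1}$, $n\geq1$, \emph{admissible} if $b_0\leq\cdots\leq b_n$ and $b_0\leq0\leq b_n$. Its \emph{guard} is $b_n-b_0$. When the guard is positive, the polynomial with Bernstein coefficients $b$,
\[
P_b(T)=\sum_{j=0}^n\binom nj b_jT^j(1-T)^{n-j},
\]
is strictly increasing on $[0,1]$, and has a unique zero $\rt(b)$ there. By uniqueness and compactness, this zero is continuous in $b$. The guard vanishes only for $b=0$, and we set $\rt(0)=0$. For $a\in\RR$, $p,q\geq0$ with $p+q>0$, and $u\in[0,1]$, we have
\begin{equation}\label{eq:examples}
\rt(-a_+,0)=\mathbf{1}_{a>0},\qquad \rt(-p,q)=\frac{p}{p+q},\qquad \rt(-u,-u,1-u)=\sqrt u .
\end{equation}

From now on, we fix a cube $Q=[-\beta,\beta]^d$ that contains $\Ball$.

\begin{definition}
An \emph{elementary program} uses inputs, constants, $+$ and $\times$ (cost $1$), $\mar$ (same cost as the conic test) and $\rt$ (cost $n$). The argument of each $\rt$ must be admissible for every input in $Q$. An instruction is \emph{safe at $x$} if all the $\rt$ instructions on which it depends, directly or not and itself included, have a positive guard on input $x$.
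\end{definition}

All values of an elementary program are bounded on $Q$, by induction. The next lemma is proved in Appendix~\ref{app:programs}.

\begin{lemma}\label{le:reduction}
\begin{enumerate}
\item If $f$ is computed by a program of size $s$, and if $m\in\RR$ is a lower bound of $f$ on $Q$, then $h=1/(1+f-m)$, with $1/\infty=0$, is computed on $Q$ by an elementary program of size $O(s)$.
\item Every semialgebraic function $f:\RR^d\to\Rinf$ is computed by a program.
\end{enumerate}
\end{lemma}

\subsection{Safe evaluation of upper semicontinuous functions}
\label{sec:safeproof}

Let $h:Q\to[0,1]$ be upper semicontinuous (usc), and computed by an elementary program $\Pi$ of size $s$. We are going to run $\Pi$ while treating small guards as if they were null.

We first prepare $\Pi$. Before each $\rt$, we replace $b_0$ by $\min(b_0,0)$, then successively $b_j$ by $\max(b_j,b_{j-1})$, and finally $b_n$ by $(b_n)_+$. We also project the output onto $[0,1]$. The values are unchanged and the size remains $O(s)$, but the arguments of $\rt$ are now admissible whatever happened earlier.

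For a set $J$ of $\rt$ instructions, let $\Pi_J$ be the program in which those of $J$ are forced to return $0$. Let $h_J$ be its output and $\gamma_{J,i}$ the guard that it presents to the $\rt$ instruction $i$. We set
\[
\eps_J=\max\big(\{0\}\cup\{\gamma_{J,i}\mid i\in J\}\big),\qquad
\mu_J=\min\big(\{1\}\cup\{\gamma_{J,i}\mid i\notin J\}\big).
\]
If $\eps_J(x)=0$, the instructions in $J$ would have returned $0$ anyway, so that
\begin{equation}\label{eq:exact}
\eps_J(x)=0\implies h_J(x)=h(x).
\end{equation}
For $0<c<1$ and $N\geq1$, we define the set of rapidly decreasing sequences
\begin{equation}\label{eq:G}
G_k(c,N)=\{e\in\RR^k\mid 0<e_1\leq c,\ \ 0<e_{j+1}\leq c\,e_j^N\text{ for }j<k\}.
\end{equation}

\begin{proposition}\label{pr:estimates}
There exist $c\in\,]0,1[$ and $N=2^\nu$, with $\nu=O(ds)$ an integer, such that the following holds for all $x\in Q$.
\begin{enumerate}
\item If $\mu_J(x)>0$, then $h(x)\leq h_J(x)+c^{-2}\eps_J(x)^{1/N}/\mu_J(x)$.
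\item For all $J_1,\ldots,J_{d+1}$, we have $\big(\eps_{J_1}(x),\ldots,\eps_{J_{d+1}}(x)\big)\notin G_{d+1}(c,N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $t>0$, put $K_{J,t}=\{x\in Q\mid\mu_J(x)\geq t,\ h(x)-h_J(x)\geq t\}$. We consider the finitely many sets
\[
E_J=\{(t,\eps_J(x))\mid t>0,\ x\in K_{J,t}\},\qquad
E_{J_1,\ldots,J_{d+1}}=(\eps_{J_1},\ldots,\eps_{J_{d+1}})(Q).
\]
The graph of an instruction of cost $n$ is described by a Boolean combination of inequalities of degree at most $2$, with $O(n)$ auxiliary variables. For $\mar$, use a primal and a dual solution in \eqref{eq:margin}. For $r=\rt(b)$, use the powers of $r$ and $1-r$ and the products $r^j(1-r)^{n-j}$. Each of the above sets is thus a projection of such a combination in $O(ds)$ variables. By Lemma~\ref{le:gap} in Appendix~\ref{app:semialgebraic}, there are $\nu=O(ds)$ and $c$ such that each set either contains the corresponding $G_k(c,N)$ or is disjoint from it.

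(a) Let $x_n\to x$ with $\mu_J(x_n)\geq t>0$. By induction on the instructions, the values of $\Pi_J$ at $x_n$ converge to those at $x$. Indeed, at a $\rt$ outside $J$ the limit guard is at least $t$, and $\rt$ is continuous there. So $\{\mu_J\geq t\}$ is compact, and $h_J$ and $\eps_J$ are continuous on it. As $h$ is usc, $K_{J,t}$ is compact. By \eqref{eq:exact}, $\eps_J$ is positive on $K_{J,t}$. Hence $(t,e)\notin E_J$ for all small $e>0$, and $E_J$ must be disjoint from $G_2(c,N)$.

Suppose now that $\mu_J(x)>0$ and $h(x)>h_J(x)$, the other case being trivial. With $t=c\,\mu_J(x)(h(x)-h_J(x))\in\,]0,c]$, we have $x\in K_{J,t}$ and $\eps_J(x)>0$. Therefore $\eps_J(x)>ct^N$, so that $t\leq\eps_J(x)^{1/N}/c$. This is (a).

(b) The set $E_{J_1,\ldots,J_{d+1}}$ has dimension at most $d$. It cannot contain $G_{d+1}(c,N)$, which has interior points, and so is disjoint from it.
\end{proof}

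\begin{theorem}\label{th:safe}
Let $h:Q\to[0,1]$ be usc and computed by an elementary program of size $s$. There is an elementary program of size $O(d^3s)$, with instructions $U_1,\ldots,U_{(d+1)^2}$ valued in $[0,1]$, such that, for every $x\in Q$,
\begin{enumerate}
\item $U_l(x)\geq h(x)$ for all $l$;
\item for some $l$, the instruction $U_l$ is safe at $x$ and $U_l(x)=h(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $c$ and $N=2^\nu$ from Proposition~\ref{pr:estimates}.

First, we define a \emph{copy of $\Pi$ with threshold $\tau$}, where $\tau\in[0,c]$ is a previously computed value. Each instruction $\rt(b)$, numbered $i$ and with guard $\gamma_i$, is replaced by the two instructions
\[
\sigma_i=\rt\big(-(\gamma_i-\tau)_+,(\tau-\gamma_i)_+\big),\qquad
\rt\big(\sigma_ib+(1-\sigma_i)(0,\ldots,0,1)\big).
\]
The first equals $\mathbf{1}_{\gamma_i>\tau}$ and has guard $|\gamma_i-\tau|$. We speak of a \emph{tie} when $\gamma_i=\tau$. The second always has a positive guard; it equals $\rt(b)$ if $\sigma_i=1$, and $0$ otherwise. On input $x$, the copy thus reproduces $\Pi_J$ for $J=\{i\mid\sigma_i=0\}$, and we have $\eps_J\leq\tau$ and $\mu_J>0$. We compute $\eps_J$ from the numbers $(1-\sigma_i)\gamma_i$, and $\mu_J$ from the numbers $\sigma_i\gamma_i+1-\sigma_i$. Then we compute
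\[
V=\mu_Jh_J+c^{-2}\eps_J^{1/N},\qquad U=\rt\big(-V,(\mu_J-V)_+\big)=\min(1,V/\mu_J).
\]
This takes $\nu$ square roots, each with guard $1$ by \eqref{eq:examples}, and a last $\rt$ with guard $\max(V,\mu_J)>0$. By Proposition~\ref{pr:estimates}(a), we have $U\geq h(x)$. By \eqref{eq:exact}, equality holds if $\eps_J(x)=0$. In the whole copy, a guard can vanish only at a tie.

Second, for $\theta\in\,]0,c]$, we form a \emph{chain} of $d+1$ copies with thresholds
\[
\tau_1=\theta,\qquad \tau_{j+1}=\theta\,\eps_{J_j}(x)^N,
\]
where $J_j$ is the set produced by the $j$-th copy. Each new threshold takes $\nu$ squarings. If all the numbers $\eps_{J_j}(x)\leq\tau_j$ were positive, they would form a point of $G_{d+1}(c,N)$, against Proposition~\ref{pr:estimates}(b). So there is a first index $j^*$ with $\eps_{J_{j^*}}(x)=0$. That copy returns $U=h(x)$, and $U$ is safe unless a tie occurs in one of the copies $j\leq j^*$.

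Third, we deal with ties. Let $\Phi$ be the finite family of semialgebraic functions $\gamma_{J,i}$ and $\gamma_{J,i}/\eps_{J'}^N$ on $Q$ (with $a/0=0$). A tie in a copy $j\leq j^*$ implies that $\theta=\phi(x)$ for some $\phi\in\Phi$. The sets $(\phi_0,\ldots,\phi_d)(Q)$, with all $\phi_a\in\Phi$, have dimension at most $d$. We choose $(\theta_0,\ldots,\theta_d)\in\,]0,c]^{d+1}$ outside their union. Then, for every $x$, some $\theta_a$ differs from all the values $\phi(x)$, and its chain provides (b).

The $d+1$ chains contain $(d+1)^2$ copies, each of size $O(s+\nu)=O(ds)$.
\end{proof}

\section{Convex factorization and variational formulations of polynomial size}
\label{sec:factorization}

In \S\ref{sec:constraints}, we build convex constraints that determine every safe instruction at the extreme points of $\Ball$. In \S\ref{sec:main}, we prove the factorization theorem and its converse. In \S\ref{sec:sparse}, we return to sparsity.

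\subsection{Conic constraints that reproduce safe instructions}
\label{sec:constraints}

In the variational formula of \cite{CDL}, a vector is split into pieces whose norms add up to at most its own norm. For a rotund ball, the pieces are then multiples of the vector. We use this splitting, which is the convex hull formulation of disjunctive programming \cite{CS}, as a means of multiplying. We call a pair $(a,A)$ \emph{anchored} if $A=a^2$.

\begin{lemma}\label{le:product}
If $(a,A)$ is anchored and $\lambda\in[0,1]$, the constraints
\begin{equation}\label{eq:product}
p^2\leq\lambda P,\qquad (a-p)^2\leq(1-\lambda)(A-P),\qquad 0\leq P\leq A
\end{equation}
hold if and only if $(p,P)=(\lambda a,\lambda a^2)$.
\end{lemma}

\begin{proof}
Sufficiency is clear, and so are the cases $\lambda=0$ and $\lambda=1$. Otherwise,
\[
a^2=A\geq\frac{p^2}{\lambda}+\frac{(a-p)^2}{1-\lambda}=a^2+\frac{(p-\lambda a)^2}{\lambda(1-\lambda)}.
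\]
Hence $p=\lambda a$, both quadratic constraints are tight, and $P=\lambda a^2$.
\end{proof}

Given a pair of variables $(a,A)$ and a variable $y\in[-M,M]$, we impose \eqref{eq:product} with $\lambda=(y+M)/2M$ and new variables $p,P$, and we write
\[
[ya]=2Mp-Ma,\qquad [ya^2]=2MP-MA .
\]
These brackets are linear expressions and cost $O(1)$ Lorentz constraints. When $(a,A)$ is anchored, they equal $ya$ and $ya^2$.

\begin{lemma}\label{le:root}
Let $b$ be admissible and $r=\rt(b)$. The system in $w_0,\ldots,w_{n+1}\geq0$
\begin{equation}\label{eq:root}
\begin{gathered}
w_j^2\leq w_{j-1}w_{j+1}\quad(j\in\ic{1,n}),\qquad \sum_{j=0}^{n+1}\binom{n+1}{j}w_j=1,\\
\sum_{j=0}^n\binom njw_jb_j=0,\qquad \sum_{j=0}^n\binom njw_{j+1}b_j=0
\end{gathered}
\end{equation}
has the solution $w_j=r^j(1-r)^{n+1-j}$. It has no other if the guard of $b$ is positive.
\end{lemma}

\begin{proof}
For $w_j=t^j(1-t)^{n+1-j}$ with $t\in[0,1]$, the first line holds, and the last two sums are $(1-t)P_b(t)$ and $tP_b(t)$. It thus suffices to show that, if $b\neq0$, every solution has this form.

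If $w_1=\cdots=w_n=0$, the system gives $w_0+w_{n+1}=1$ and $b_0w_0=b_nw_{n+1}=0$. As $(b_0,b_n)\neq(0,0)$, we get the above form with $t=0$ or $t=1$.

Otherwise, positivity propagates through the quadratic constraints, so that all the $w_j$ are positive. The ratios $q_j=w_{j+1}/w_j$ are nondecreasing. The first null sum forces $b_0<0<b_n$. Let $k$ be the last index with $b_k\leq0$. Combining the two null sums, we obtain
\[
\sum_{j=0}^n\binom njw_jb_j(q_j-q_k)=0,
\]
where every term is nonnegative. The terms $j=0$ and $j=n$ give $q_0=q_k=q_n$. So $w$ is geometric and, by the normalization, has the required form with $t=q_0/(1+q_0)$.
\end{proof}

\begin{proposition}\label{pr:lifting}
For any elementary program of size $s$, there is a system of size $O(s+d^2)$, made of Lorentz constraints and $2d$ source norm constraints, whose unknowns are $x$ and bounded variables, among them one for each instruction, such that
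\begin{enumerate}
\item for every $x\in\Ball$, some solution gives each instruction its true value at $x$;
\item for every extreme point $x$ of $\Ball$, every solution gives each instruction that is safe at $x$ its true value.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M\geq1$ bound the squares of all values of the program on $Q$. Each instruction receives a pair of variables $(r,R)$, meant for its value and the square of its value.

\emph{Inputs.} For the input $x_i$, we put $\lambda=(x_i+\beta)/2\beta$, introduce a new vector $u\in\RR^d$ and impose
\[
\tn{u}\leq\lambda,\qquad \tn{x-u}\leq1-\lambda,\qquad r=x_i,\qquad R=2\beta u_i-\beta x_i .
\]
If $x\in\Ball$, then $u=\lambda x$ is feasible and yields $R=x_i^2$. If $x$ is extreme, it is the only choice. This is clear for $\lambda\in\{0,1\}$, and otherwise $x$ is a proper convex combination of the points $u/\lambda$ and $(x-u)/(1-\lambda)$ of $\Ball$.

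\emph{Ring operations.} A constant $a$ receives $(a,a^2)$. For arguments with pairs $(a,A)$ and $(b,B)$, the sum receives $(a+b,\ A+B+2[ba])$, and the product receives $([ba],[Ba^2])$.

\emph{Roots.} We impose \eqref{eq:root}, with the products replaced by the brackets $[w_jb_j]$ and $[w_{j+1}b_j]$, together with
\[
r=\sum_{j=0}^{n}\binom njw_{j+1},\qquad R=\sum_{j=0}^{n-1}\binom{n-1}{j}w_{j+2}.
\]
For $w_j=t^j(1-t)^{n+1-j}$, these sums are $t$ and $t^2$.

\emph{Margins.} Consider, with new variables $y,z$ and with brackets applied to each product, the system
\begin{gather*}
z_0=\lambda,\quad |z_j|\leq\lambda,\quad [Wz]-\delta\mathbf{e}\in\LL^k,\\
y\in\LL^k,\quad \langle\mathbf{e},y\rangle=\lambda,\quad [W^\top y]_0+\sum_{j\geq1}\big|[W^\top y]_j\big|\leq\delta .
\end{gather*}
Suppose that the entries of $W$ are anchored and that $\lambda\in[0,1]$. By \eqref{eq:margin}, the first line is solvable if and only if $\delta\leq\lambda\mar(W)$, and the second if and only if $\delta\geq\lambda\mar(W)$. We impose the system twice. With $(\lambda,\delta)=(1,r)$, it gives $r=\mar(W)$. With $(\lambda,\delta)=\big(\frac{r+M}{2M},\frac{R+Mr}{2M}\big)$, it then gives $R=r^2$.

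For $x\in\Ball$, the true values and their squares extend to a solution of all these constraints, which is bounded uniformly in $x$. We impose this bound on the variables, and (a) holds. Item (b) follows by induction. The arguments of a safe instruction are safe, hence anchored at their true values. By Lemmas~\ref{le:product} and~\ref{le:root}, so is the instruction itself. Each input contributes $O(d)$ to the size, and any other instruction contributes a constant times its cost.
\end{proof}

\subsection{Convex factorization at the cost of evaluation}
\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\tn{\cdot}$ be any norm on $\RR^d$. Let $f:\RR^d\to\Rinf$ be lsc and computed by a program of size $s$. There is a proper convex lsc function $F:\RR^d\to\Rinf$ with the following properties.
\begin{enumerate}
\item $F$ has a conic formula of size $O(d^3s)$, with $2d+1$ source norm constraints. For the Euclidean norm, it has a pure conic formula of size $O(d^3s)$.
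\item $F\leq f$ on $\Ball$, with equality at every extreme point of $\Ball$.
\item If $\Ball$ is rotund, and if $f$ is proper and constant along rays, then
\begin{equation}\label{eq:factorization}
f(x)=F\big(\nor(x)\big)=\sup_{y\in\RR^d}\big(\cpl(x,y)-F^\star(y)\big),\qquad\forall x\in\RR^d .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Being lsc, $f$ has a real lower bound $m$ on $Q$; in case (c) we take $m=f(0)$. The function $h=1/(1+f-m):Q\to[0,1]$ is usc. We apply Lemma~\ref{le:reduction}(a), then Theorem~\ref{th:safe}, then Proposition~\ref{pr:lifting}. Let $u_l$ be the variable of the instruction $U_l$. We add variables $t,\rho\in[0,1]$ and the constraints
\[
\tn{x}\leq\rho,\qquad t\leq u_l+1-\rho\ \text{ for all } l,\qquad 1\leq t\,(v-m+1).
\]
A solution remains one when $v$ increases, and $v\geq m$. So the system is a conic formula for a convex lsc function $F\geq m$, infinite outside $\Ball$.

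(a) The size is $O(d^3s)$. A Euclidean constraint $\|u\|_2\leq\rho$ is equivalent to $u_j^2\leq\rho\,\omega_j$, $\omega_j\geq0$, $\sum_j\omega_j\leq\rho$. Here $\rho\leq1$, so the new variables are bounded, and they add $O(d^2)$ to the size.

(b) Let $x\in\Ball$. By Proposition~\ref{pr:lifting}(a) and Theorem~\ref{th:safe}(a), we may take $\rho=\tn{x}$ and $t=\min(1,h(x)+1-\tn{x})$, so that $F(x)\leq m-1+1/t$. This gives $F(x)\leq f(x)$, and also
\begin{equation}\label{eq:interior}
m\leq F(x)\leq m+\frac{\tn{x}}{1-\tn{x}}\qquad\text{if }\tn{x}<1 .
\end{equation}
In particular $F$ is proper. If $x$ is extreme, every solution has $\rho=1$. By Theorem~\ref{th:safe}(b) and Proposition~\ref{pr:lifting}(b), it has $u_l=h(x)$ for some $l$. Hence $t\leq h(x)$ and $F(x)\geq m-1+1/h(x)=f(x)$, the case $h(x)=0$ included.

(c) We have $F=f$ on $\Sph$ by (b), and $F(0)=f(0)$ by \eqref{eq:interior}. This is the first equality. The second is $F=F^{\star\star}$ at the point $\nor(x)$.
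\end{proof}

In \eqref{eq:factorization}, $F^\star(y)$ is the maximum of $\langle x,y\rangle-v$ under the constraints of the formula. Thus $f$ is Capra-convex, and one small conic program yields enough Capra-affine minorants to recover it. For rational data, a formula of polynomial size can be constructed in polynomial time (Appendix~\ref{app:effective}).

Rotundity cannot be dropped from (c). If $\Sph$ contains a segment $[a,b]$ with $a\neq b$, take $f=0$ on $\RR_+a\cup\RR_+b$ and $f=1$ elsewhere. This lsc semialgebraic function is not convex on $[a,b]$. Special functions, like $\ell_0$ in \cite{CDL}, do factorize for some balls that are not rotund.

We turn to the converse. For the Euclidean sphere and $g:\Sph\to\Rinf$, let $\operatorname{cone}(g)$ be the least size of a pure conic formula for a function that agrees with $g$ on $\Sph$. Let $\operatorname{eval}(g)$ be the least size of a program computing $g$, extended by $+\infty$ outside $\Sph$.

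\begin{theorem}\label{th:converse}
Let $\Sph$ be the Euclidean sphere and $g:\Sph\to\Rinf$.
\begin{enumerate}
\item $\operatorname{cone}(g)$ is finite if and only if $g$ is lsc and semialgebraic.
\item If, moreover, $g$ takes its values in $\ic{0,2^k-1}\cup\{+\infty\}$ with $k\geq1$, then, for an absolute constant $C$,
\[
\frac{\operatorname{eval}(g)}{Ck}\leq\operatorname{cone}(g)\leq Cd^3\operatorname{eval}(g).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A function with a pure conic formula is lsc, and is semialgebraic by the Tarski--Seidenberg theorem. If $g$ is lsc and semialgebraic, so is its extension by $+\infty$. Lemma~\ref{le:reduction}(b) and Theorem~\ref{th:main} then give (a), and the upper bound in (b).

Let $F$ have a pure formula of size $\sigma\geq d$ and agree with $g$ on $\Sph$. Whether $F(x)\leq v$ is decided by one conic test of cost $O(\sigma)$, whose matrix is computed from $(x,v)$ with $O(\sigma)$ operations. We check that $x\in\Sph$ and that $F(x)\leq2^k-1$, and we find $g(x)$ by bisection with $k$ more tests. Hence $\operatorname{eval}(g)=O(k\sigma)$.
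\end{proof}

\subsection{Variational formulations for sparsity and rank}
\label{sec:sparse}

Our first application removes the exponential number of latent vectors from \cite{CDLsupport}, for rotund balls. No submodularity is assumed.

\begin{corollary}\label{co:support}
\begin{enumerate}
\item Let $\Ball$ be rotund. Let $\varphi:2^{\ic{1,d}}\to\RR$ be nondecreasing, and computed from incidence vectors by a program of size $s$. Then $\varphi\circ\supp=F\circ\nor$, where $F$ has a conic formula of size $O(d^3s)$.
\item For $n\times n$ matrices and the Frobenius norm, $\operatorname{rank}=F\circ\nor$, where $F$ has a pure conic formula of size polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both functions are lsc and constant along rays. The incidence vector of $\supp(x)$ is $(\sign x_i^2)_i$. The rank of $X$ is the number of nonzero coefficients, other than the leading one, of the characteristic polynomial of $X^\top X$, and these take $O(n^4)$ operations. Theorem~\ref{th:main} applies.
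\end{proof}

The $k$-support norm equals the Euclidean norm exactly on the $k$-sparse vectors. Every closed symmetric cone with an efficient membership test has a norm of the same kind, and the variational formula of \cite{CDL} extends in the same form.

\begin{corollary}\label{co:norms}
Let $\Ball$ be rotund.
\begin{enumerate}
\item Let $\Sigma=-\Sigma$ be a nonempty closed cone, membership in which is decided by a program of size $s$. There is a norm $\|\cdot\|_\Sigma$, whose unit ball is described by a conic formula of size $O(d^3s)$, such that $\tn{x}\leq\|x\|_\Sigma\leq2\tn{x}$, and
\[
x\in\Sigma\iff\|x\|_\Sigma=\tn{x}.
\]
\item Let $f$ be even, lsc, constant along rays, computed by a program of size $s$, and with real values $v_1<\cdots<v_k$. The norms $\|\cdot\|_{(j)}$ given by (a) for the cones $\{f\leq v_j\}$ satisfy, for $x\neq0$,
\[
f(x)=\frac1{\tn{x}}\min\Big\{\sum_{j=1}^kv_j\|x^{(j)}\|_{(j)}\ \Big|\ \sum_{j=1}^kx^{(j)}=x,\ \ \sum_{j=1}^k\|x^{(j)}\|_{(j)}\leq\tn{x}\Big\}.
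\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $F$ be constructed as in Theorem~\ref{th:main}, with $m=0$, for the function equal to $0$ on $\Sigma$ and $+\infty$ elsewhere. The set $\{x\mid F(x)\leq1,\ F(-x)\leq1\}$ is closed, convex and symmetric. It lies in $\Ball$, contains $\frac12\Ball$ by \eqref{eq:interior}, and meets $\Sph$ along $\Sigma\cap\Sph$. We take its gauge.

(b) The constraints force equality in $\tn{x}\leq\sum_j\tn{x^{(j)}}\leq\sum_j\|x^{(j)}\|_{(j)}$. By rotundity and (a), the feasible points are $x^{(j)}=\lambda_jx$, where $\lambda$ is in the simplex and $\lambda_j=0$ whenever $v_j<f(x)$. The least value of $\sum_j\lambda_jv_j$ is $f(x)$.
\end{proof}

Finally, we show that Corollary~\ref{co:support} fails for the canonical factor. We use two known results. The cone of positive semidefinite $n\times n$ matrices, $n\geq3$, is not a linear image of a set defined by finitely many Lorentz constraints \cite{Fawzi}. For the correlation polytope $\operatorname{conv}\{\xi\xi^\top\mid\xi\in\{0,1\}^n\}$, such a description needs $2^{\Omega(n)}$ constraints \cite[Theorem~1]{FP}.

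\begin{proposition}\label{pr:canonical}
Let the source norm be Euclidean.
\begin{enumerate}
\item For infinitely many $d$, there is a graph on $\ic{1,d}$ such that the number $f(x)$ of edges contained in $\supp(x)$ has a convex factor with a pure formula of size $O(d^5)$, whereas every pure formula for $\mathcal{L}_f$ has size $2^{\Omega(\sqrt d)}$.
\item For $n\times n$ matrices with $n\geq3$, $\mathcal{L}_{\operatorname{rank}}$ has no pure conic formula.
\end{enumerate}
\end{proposition}

\begin{proof}
By compactness, semicontinuity and Carath\'eodory's theorem, $\mathcal{L}_f(x)$ is the minimum of $\sum_i\lambda_if(x^i)$ over the convex combinations $x=\sum_i\lambda_ix^i$ of points of $\Sph\cup\{0\}$.

(a) The upper bound is Corollary~\ref{co:support} with $s=O(d^2)$. Let $\alpha=\binom n2$ and $d=4\alpha$. The vertices are the assignments of $0/1$ values to two of the variables $\xi_1,\ldots,\xi_n$, and contradictory assignments are adjacent. Stable sets have at most $\alpha$ elements, and those of size $\alpha$ are the sets $K_\xi$ of assignments that agree with some $\xi\in\{0,1\}^n$. The set $\{\mathcal{L}_f\leq0\}$ is the convex hull of $0$ and the unit vectors with stable support. By the Cauchy--Schwarz inequality, its section by the hyperplane $\sum_ix_i=\sqrt\alpha$ is the convex hull of the vectors $\mathbf{1}_{K_\xi}/\sqrt\alpha$. As $\xi\xi^\top$ is a linear function of $\mathbf{1}_{K_\xi}$, this section maps onto the correlation polytope.

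(b) On $\Sph\cup\{0\}$, the rank is at least the nuclear norm $\|\cdot\|_*$. With the singular value decomposition, we deduce that $\{\mathcal{L}_{\operatorname{rank}}\leq1\}=\{\|\cdot\|_*\leq1\}$. The section of this ball by $\operatorname{trace}X=1$ consists of the positive semidefinite matrices of trace $1$. Homogenizing a pure formula would contradict \cite{Fawzi}.
\end{proof}

\section{Conclusion}

We have shown that convex factorization by a conic formula depends on two properties only: semicontinuity, and the existence of an algorithm for the function. The size of the formula is linear in that of the algorithm and, for counting functions, the two least sizes are polynomially equivalent. To reach this size, one must in general leave the canonical factor for a smaller convex function.

For exact sparse optimization, every lsc and efficiently computable objective on the sphere, constraints included, can thus be written as a second-order cone program of polynomial size together with the single nonconvex constraint $\|x\|_2\geq1$, in the original variables. In the setting of Theorem~\ref{th:main}(c), one also gets penalties $x\mapsto F(\rho\,\nor(x))$, $0<\rho<1$. By \eqref{eq:interior}, they are continuous away from $0$ and increase to $f$ as $\rho\uparrow1$. The same generality shows that a small convex factor does not, by itself, make minimization tractable.

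Several questions remain. Our formulas are exact, but they involve doubly exponentially small numbers, and we make no claim about their conditioning. We do not assert that $F$ has subgradients on the sphere, as the factor of $\ell_0$ in \cite{CDL} does. We do not know the best exponent in place of $d^3$, nor whether Theorem~\ref{th:converse}(b) has a counterpart for all real valued functions.

\appendix

\section{Proof of Lemma~\ref{le:reduction}}
\label{app:programs}

We begin with a classical observation. \emph{If $R$ has degree at most $D$, and none of $R',R'',\ldots$ changes sign on $[0,1]$, then its Bernstein coefficients $b_0,\ldots,b_D$ are monotone.} Indeed, the coefficients of $R'$ are $D(b_{j+1}-b_j)$. They are monotone by induction on $D$. The first and the last are $R'(0)$ and $R'(1)$, which do not have opposite signs. So they are all nonnegative or all nonpositive.

\begin{proof}[Proof of (a)]
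The function $h$ is computed on $Q$ by a program of size $s+O(1)$. We store each of its values as a pair $(p,q)$ with $q>0$, standing for $p/q$. At the end, $h=\rt(-p,q-p)$. Signs and equality tests are available by \eqref{eq:examples}. Ring operations are immediate, and the quotient of $(p,q)$ by $(p',q')$ is $(pq'p',\ qp'^2+\mathbf{1}_{p'=0})$. Any number of fractions can be put over the product of their denominators at linear cost, using prefix and suffix products. A conic test then reduces to the sign of the margin of the numerators.

There remains the extraction of zeros, for which we follow the differentiation method of \cite{CL}. After clearing denominators, we put $D=2n$ and
\[
P(T)=\sum_{j=0}^na_j(2T-1)^j\big(T(1-T)\big)^{n-j}.
\]
The increasing bijection $T\mapsto(2T-1)/(T(1-T))$, from $]0,1[$ to $\RR$, maps the zeros of $P$ in $]0,1[$ onto the required ones. For $j=D,\ldots,0$, we compute a nondecreasing list $\Lambda_j$ of $2+(D-j)D$ points, from $0$ to $1$. It contains the zeros in $]0,1[$ of all the nonnull polynomials among $P^{(j)},\ldots,P^{(D)}$. We start from $\Lambda_D=(0,1)$.

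For consecutive points $u\leq v$ of $\Lambda_{j+1}$, we compute the Bernstein coefficients $b$ of $R(T)=P^{(j)}(u+(v-u)T)$ with $O(D^2)$ operations. They are monotone by the observation. Let $\chi=\mathbf{1}_{b_0b_D<0}$. If $\chi=0$, then $R$ is null or has no zero in $]0,1[$. If $\chi=1$, it has exactly one. We form the candidate
\[
1-\chi+\chi\big(u+(v-u)\rt(\chi\sign(b_D)\,b)\big),
\]
in which the argument of $\rt$ is admissible. The candidates other than $1$ are distinct zeros of the nonnull polynomial $P^{(j)}$, so there are at most $D$ of them. We keep the $D$ smallest candidates, padding with $1$ if needed, and sort them into $\Lambda_{j+1}$ to get $\Lambda_j$. Sorting by $\min$ and $\max$, each level costs $O(D^4)$, for a total of $O(n^5)$.

Finally, with $O(D^3)$ operations we select the $k$-th distinct entry $r\in\,]0,1[$ of $\Lambda_0$ such that $P(r)=0$. We take $r=1/2$ if there is none or if $P$ is null. The result is $(2r-1,\ r(1-r))$.
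\end{proof}

\begin{proof}[Proof of (b)]
The set $\{(x,v)\in\RR^d\times\RR\mid f(x)=v\}$ is defined by sign conditions on finitely many polynomials $p_i(x,v)$. If $f(x)$ is finite, it is a zero of some nonnull $p_i(x,\cdot)$, for otherwise the conditions would hold for all nearby $v$. The program extracts all real zeros of the $p_i(x,\cdot)$ and tests the conditions on each. It returns one that passes, or reports $+\infty$ if none does.
\end{proof}

\section{Background on semialgebraic sets}
\label{app:semialgebraic}

The image of a semialgebraic subset of $\RR^d$ by a semialgebraic mapping has dimension at most $d$. A finite union of such images in $\RR^{d+1}$ has empty interior \cite[\S2.8]{BCR}.

We also use the following case of effective quantifier elimination \cite[Theorem~14.16]{BPR}. Let $E\subset\RR^k$ be the projection of a subset of $\RR^n$ defined by a Boolean combination of polynomial inequalities of degree at most $2$. Then $E$ is defined by sign conditions on finitely many nonzero polynomials of degree $2^{O(n)}$. If the original coefficients are integers with at most $B$ bits, the new ones are integers with at most $B\,2^{O(n^2)}$ bits.

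\begin{lemma}\label{le:gap}
There is an absolute constant $C_0$ such that, for $E$ as above, $N\geq2^{C_0n}$ and all small enough $c>0$, the set $G_k(c,N)$ in \eqref{eq:G} is contained in $E$ or disjoint from $E$. In the integer case, it suffices that $\log_2(1/c)\geq B\,2^{C_0n^2}$.
\end{lemma}

\begin{proof}
Let $p$ be one of the polynomials defining $E$; its degree is at most $N$. Let $e^\alpha$ be its least monomial for the lexicographic order that compares the last exponent first. Let $e^{\alpha'}$ be another of its monomials, and $j$ the largest index with $\alpha'_j\neq\alpha_j$, so that $\alpha'_j>\alpha_j$. On $G_k(c,N)$ we have $1=:e_0\geq e_1\geq\cdots\geq e_k$, hence
\[
e^{\alpha'}/e^{\alpha}\leq e_j\prod_{i<j}e_i^{-\alpha_i}\leq e_j\,e_{j-1}^{-N}\leq c .
\]
Thus $p$ has the constant sign of its coefficient $p_\alpha$ on $G_k(c,N)$ as soon as $c\sum_{\alpha'\neq\alpha}|p_{\alpha'}|<|p_\alpha|$. Membership in $E$ depends only on these signs. The last assertion follows because $p$ has $2^{O(n^2)}$ monomials.
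\end{proof}

\section{Construction of the formula in polynomial time}
\label{app:effective}

\begin{proposition}
In Theorem~\ref{th:main}, let the norm be Euclidean and the constants of the program be rational. Suppose given a rational lower bound $m$ of $f$ on $Q=[-1,1]^d$, with $m=f(0)$ in case~(c). Then a pure conic formula with rational coefficients, for a function $F$ satisfying (b) and (c), can be computed in time polynomial in $s$ and in the bit length of these data.
\end{proposition}

\begin{proof}
The construction is explicit except for $c$, for $\theta_0,\ldots,\theta_d$ and for the bound $M$.

The sets in the proof of Proposition~\ref{pr:estimates} are defined with integers of polynomial bit length. By Lemma~\ref{le:gap}, we can take $c=2^{-2^\kappa}$ with $\kappa$ polynomial. The sets $(\phi_0,\ldots,\phi_d)(Q)$ in the proof of Theorem~\ref{th:safe} have empty interior. They are projections of the same kind, in polynomially many variables, since an $N$-th power takes $\nu$ squarings. By Lemma~\ref{le:gap}, they all miss $G_{d+1}(c',N')$ for $c'=2^{-2^{\kappa'}}\leq c$ and $N'=2^{\nu'}$, with $\kappa',\nu'$ polynomial. We take $\theta_0=c'$ and $\theta_{a+1}=c'\theta_a^{N'}$. These numbers and $c^{-2}$ are not written down: the program of Theorem~\ref{th:safe} computes them from $2$ and $1/2$ by repeated squaring.

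We then rescale that program, storing each value as $p/q$ with $|p|\leq1$ and $0<q\leq1$. A product is $(pp',qq')$, and a sum is $((pq'+p'q)/2,\ qq'/2)$. The arguments of $\rt$ and $\mar$ are multiplied by the product $q^*$ of their denominators. This leaves $\rt$ unchanged, and multiplies its guard by $q^*>0$. A margin of cost $\omega$ is stored as $(\mar(q^*W)/\omega,\ q^*/\omega)$. Each $U_l=p/q$ is recovered as $\rt(-p,q-p)$, with guard $q>0$. The conclusions of Theorem~\ref{th:safe} are preserved, and all values are now polynomially bounded. So are $M$ and the bounds on the variables in Proposition~\ref{pr:lifting}. The remaining coefficients come from the rational data and from binomial coefficients, and have polynomial bit length.
\end{proof}

\end{document}
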